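# When to Take Turns Over Unreliable Multiaccess Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes that share an unreliable channel can keep a sink updated by taking turns, each transmitting until one of its packets gets through. Kaul and Yates observed that this gives every node the same age of information (AoI), and they computed that AoI. Their formula exceeds the standard lower bound by a term caused by the randomness of the losses. We ask how much of this term a scheduler with feedback can remove, assuming independent losses.

If all nodes must have the same AoI, none of it can be removed. For any number of nodes and any success probabilities, taking turns exactly minimizes the largest per-node average of every nondecreasing age penalty.

For weighted AoI, we consider $M\to\infty$ nodes in finitely many fixed classes. We find the minimum over all causal policies to within an *additive* $o(1)$, provided that the ideal update periods of the classes have pairwise irrational ratios or that all links are equally reliable. The constant term is given by an explicit quadratic variational problem. In the remaining cases we bound it from both sides. When some link is lossy, a cyclic list of transmit-until-success turns can come within $o(1)$ of the minimum if and only if the weights are inversely proportional to the success probabilities.

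## I. Introduction

Monitoring applications collect readings from many sensors over one wireless channel, and the links of these sensors may differ greatly in quality. The freshness of a sensor's reading at the sink is measured by its age of information, the time average of the age of its newest delivered packet.

Kaul and Yates [1] studied *scheduled access with feedback*, in which $M$ nodes with success probabilities $p_1,\dots,p_M$ take turns. We write *SF* for the version in which each turn lasts until a packet is delivered. They noted that SF is *symmetric*, in that every node obtains the same AoI,

$$\Delta_{\rm SF}=\frac12\Big[1+\sum_j\frac1{p_j}+R(\mathbf p)\Big],\qquad R(\mathbf p)=\frac{\sum_jp_j^{-2}}{\sum_jp_j^{-1}}.\tag{1}$$

They used (1) as the benchmark against which symmetric ALOHA loses a factor of about $2e$.

Is this benchmark the best possible? The known lower bound [2] falls short of (1) by $(R(\mathbf p)-1)/2$, which is nearly half of $\Delta_{\rm SF}$ when one link is poor enough. The term arises because a run of losses delays every node behind it. A scheduler that sees the losses could reorder later turns so that the delay lands where it does least harm. We ask what such reordering can gain, both under symmetric updating and when nodes may have different ages.

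Section II reviews earlier work and Section III gives the model. Section IV shows that SF is exactly optimal for symmetric updating (Theorem 1). Section V treats weighted AoI in large networks with finitely many classes. There we bound the term that replaces $(R(\mathbf p)-1)/2$, and determine it for almost all parameters (Theorem 2). We also show that, with lossy links, reordering beats every cyclic list of turns except at the symmetric point (Theorem 3). Section VI concludes, and the longer proofs are in the appendices.

## II. Related Work

Kadota et al. [2] proved that SF, which is their Greedy policy, is optimal when all success probabilities and all weights are equal. For general networks they gave the lower bound (5) below, a randomized policy within a factor of two of it, and Max-Weight and Whittle index policies. Asymptotic optimality of the Whittle policy, with the number of channels growing in proportion to the number of nodes, is studied in [3]. Jiang [4] bounded the relative loss of SF under hybrid ARQ, and cyclic schedules without feedback are designed in [5]. We know of no earlier determination of the constant term of the optimal AoI in a heterogeneous single-channel network.

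The result closest to Theorem 1 is due to Srivastava, Sinha and Jagannathan [6]. They showed that SF minimizes the time average of the *instantaneous maximum* age, and that it has the best tail exponent for that maximum. This does not determine the best per-node average, which is what symmetric updating constrains. Min-max average age under random access is treated in [7].

We borrow two ideas from Hou, Borkar and Kumar [8]: charging $1/p_i$ slots for each delivery in a window, and serving the largest deficit first. Guo et al. [9] use deficits to divide channel variance among flows, and they approximate AoI from the mean and long-run variance of deliveries. Our policy also controls how the response to a loss is spread over time, and our bounds are on the AoI itself. The duality in Lemma 1 is the usual projection argument of linear least squares.

## III. Multiaccess Network Model

In slot $t=1,2,\dots$, a *policy* selects a node $U_t$, using the earlier outcomes and possibly private randomness. That node sends a fresh packet. The packet is delivered ($I_t=1$) with probability $p_{U_t}\in(0,1]$, independently of the past, and otherwise $I_t=0$. A delivery is called an *update*. We write $m_i=1/p_i$.

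An idle slot or a collision can be replaced by a transmission whose outcome the policy ignores, and this increases no age. Our lower bounds therefore also cover random access.

Let $a_i(0)=0$. Let $a_i(t)=0$ if node $i$ updates in slot $t$, and $a_i(t)=a_i(t-1)+1$ otherwise. As in [1], a packet is one slot old on delivery, so the mean age during the next slot is $a_i(t)+3/2$. For positive weights $w_i$ that sum to one, define

$$\Delta_i=\frac32+\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE[a_i(t)],\qquad \Delta=\frac32+\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sum_iw_iE[a_i(t)].$$

Let $\Delta^*$ be the infimum of $\Delta$ over all policies. Equal weights give the network AoI of [1].

## IV. Symmetric Updating Systems

Let $X_1,\dots,X_M$ be independent, with $X_i$ geometric of mean $m_i$. Put $Z=\sum_iX_i$ and $T=E[Z]$.

Fix any policy and a window consisting of the slots $t-x+1,\dots,t$, where $1\le x\le t$. Generate the outcomes of node $i$'s successive attempts in the window from its own infinite Bernoulli($p_i$) sequence, and realize $X_i$ as the index of the first success in that sequence.

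Let $K_i$ count the attempts in the window that node $i$ makes while it has no earlier success in the window. Then $K_i\le X_i$ and $\sum_iK_i\le x$. Each counted attempt succeeds with conditional probability $p_i$, and at most one of them succeeds. Hence $P[a_i(t)<x]=p_iE[K_i]$, and

$$\sum_im_iP[a_i(t)<x]=E\Big[\sum_iK_i\Big]\le E[\min(Z,x)].$$

Equivalently,

$$\sum_i\frac{m_i}{T}\,P[a_i(t)\ge x]\ \ge\ \frac{E[(Z-x)^+]}{T}.\tag{2}$$

Now let $f\ge0$ be nondecreasing. Multiply (2) by $f(x)-f(x-1)$, sum over $x$, average over $t$, and apply Fatou's lemma. This gives

$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\sum_i\frac{m_i}TE[f(a_i(t))]\ \ge\ F:=\frac1TE\Big[\sum_{x=0}^{Z-1}f(x)\Big].\tag{3}$$

Under SF, each node's inter-update times are independent copies of $Z$, and its first update time is stochastically at most $Z$. By the renewal-reward theorem, *every* node has long-run average penalty $F$. Since a maximum is at least a weighted mean, we have proved the following.

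**Theorem 1.** *For all $M$, all $p_1,\dots,p_M\in(0,1]$ and every nondecreasing $f\ge0$, SF minimizes*

$$\max_i\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^nE[f(a_i(t))]$$

*over all policies, and the minimum is $F$. In particular, every policy has $\max_i\Delta_i\ge\Delta_{\rm SF}$. For the weights $w_i\propto1/p_i$, we have $\Delta^*=\Delta_{\rm SF}$.*

Thus the factor $2e$ of [1] compares ALOHA with the true symmetric optimum. Step functions $f$ show that SF also minimizes the worst node's frequency of deadline violations, for all deadlines at once.

## V. Scheduled Access With Unequal Ages

Fix $K$ classes. Class $k$ contains $\nu_kM$ nodes, each with success probability $p_k=1/m_k$ and weight $\omega_k/M$. The parameters are positive and fixed, with $\sum_k\nu_k=\sum_k\nu_k\omega_k=1$. We let $M\to\infty$ through values that make the class sizes integers. Define

$$H=\Big(\sum_k\nu_k\sqrt{\omega_km_k}\Big)^2,\qquad\theta_k=\sqrt{\frac{Hm_k}{\omega_k}},\qquad\alpha_k=\frac{\nu_km_k}{\theta_k}.\tag{4}$$

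Then $\sum_k\alpha_k=1$ and $\sum_k\alpha_k/\theta_k=1/H$. In this notation, the lower bound of [2, Theorem 6] is

$$\Delta^*\ge HM/2+1.\tag{5}$$

Equality would require every node of class $k$ to update exactly once every $T_k=\theta_kM$ slots. We call $T_k$ the *ideal period*. The class would then use a fraction $\alpha_k$ of the slots.

The randomness of the losses enters through

$$\sigma_k=\sqrt{m_k-1},\qquad\sigma^2=\sum_k\alpha_k\sigma_k^2,\qquad\bar\sigma=\sum_k\alpha_k\sigma_k.$$

Let $\|\cdot\|$ be the norm of $L^2(0,\infty)$. For $\lambda\in C_c^\infty(0,\infty)$ and $x\ge0$, put

$$\varphi_k(x)=\theta_k\sum_{n\ge0}\lambda(x+n\theta_k),\tag{6}$$

and define

$$\Theta=\inf\Big\{\sum_k\alpha_k\|\varphi_k\|^2\ :\ \int\lambda=1\Big\}.\tag{7}$$

**Theorem 2.** *For all class parameters,*

$$\frac{\bar\sigma^2H}{2\Theta}-o(1)\ \le\ \Delta^*-\frac{HM}2-1\ \le\ \frac{\sigma^2H}{2\Theta}+o(1).\tag{8}$$

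*If $\theta_k/\theta_l$ is irrational for all $k\ne l$, or if all $p_k$ are equal, then*

$$\Delta^*=\frac{HM}2+1+\frac{\sigma^2H}{2\Theta}+o(1).\tag{9}$$

The lower bounds are proved in Appendix C and the upper bound in Appendix D. For the network AoI of [1], we have $\theta_k/\theta_l=\sqrt{p_l/p_k}$, so (9) holds for almost every $(p_1,\dots,p_K)$.

### A. A Policy That Attains the Upper Bound

A second description of $\Theta$ suggests the policy. Extend functions on $[0,\infty)$, including the constant $1$, by zero to the negative axis. Define

$$D_kh(x)=\frac{h(x)-h(x-\theta_k)}{\theta_k},\qquad\mathcal Z=\Big\{z\in C_c^\infty(0,\infty)^K:\sum_k\alpha_kz_k=0\Big\}.$$

**Lemma 1.** *Let $\bar\theta=\sum_k\alpha_k\theta_k$ and $\hat\theta=(\sum_k\alpha_k\theta_k^2)^{1/2}$. Then*

$$\frac1\Theta=\inf_{z\in\mathcal Z}\sum_k\alpha_k\|D_k(1+z_k)\|^2,\qquad\frac{\bar\theta+\hat\theta}2\le\Theta\le\bar\theta+\frac{2\hat\theta}{\sqrt3}.\tag{10}$$

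The proof is in Appendix B. To interpret the lemma, suppose the channel causes one slot of unexpected delay. After $xM$ further slots, class $k$ is made to run $1+z_k(x)$ slots late. The constraint in $\mathcal Z$ says that delay can be moved between classes but cannot be removed. A node's inter-update time is affected only by the change in its lateness over one period, which $D_k$ measures.

For the policy, let $b_t=m_{U_t}I_t$ and $\xi_t=1-b_t$. Let $b_{k,t}=b_t$ if $U_t$ is in class $k$, and $b_{k,t}=0$ otherwise. Fix $z\in\mathcal Z$ and start with deficits $d_k(0)=0$. In slot $t$:

1. Compute $\epsilon_k(t)=\sum_{s=1}^{t-1}\big[z_k(\frac{t-s}M)-z_k(\frac{t-1-s}M)\big]\xi_s$. Set $\tilde\epsilon(t)=\epsilon(t)$ if $\max_k|\epsilon_k(t)|\le1/2$, and $\tilde\epsilon(t)=0$ otherwise.
2. Serve a class with the largest $d_k(t-1)$. Within each class, serve the nodes in round-robin order, advancing only after a success.
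3. Set $d_k(t)=d_k(t-1)+\alpha_k(b_t-\tilde\epsilon_k(t))-b_{k,t}$.

As $z$ approaches the infimum in (10), the limiting constant term of this policy approaches $\sigma^2H/(2\Theta)$.

### B. Observations

Call a policy *cyclic* if it repeats a finite list of turns, each lasting until a success. The list may depend on $M$ and may contain a node any number of times.

**Theorem 3.** *Uniformly over cyclic policies,*

$$\Delta\ge\frac{HM}2+1+\frac{\sigma^2}2-O(1/M).\tag{11}$$

*Suppose that some $p_k<1$. If $\omega_kp_k$ is the same for all $k$, then SF is exactly optimal. Otherwise $H<\Theta$, and every cyclic policy exceeds $\Delta^*$ by at least $\frac{\sigma^2}2(1-H/\Theta)-o(1)$.*

The proof, in Appendix E, needs no irrationality assumption. At the symmetric point, $\sigma^2=R(\mathbf p)-1$, so $\sigma^2/2$ is the natural extension of the term in (1). Under the hypotheses of (9), optimal reordering multiplies it by $H/\Theta$.

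Here $H$ is the $\alpha$-weighted harmonic mean of the $\theta_k$, while $\Theta$ is within a constant factor of their quadratic mean. The factor $H/\Theta$ can therefore be arbitrarily small, for instance when $\alpha_1=\alpha_2=1/2$ and $\theta_2/\theta_1$ is large. The saving is an additive constant in an AoI of order $M$.

*Example.* Let all links have success probability $p$, and let one third of the nodes each have four times the weight of any other node. Appendix B evaluates $\Theta$ and gives

$$\Delta^*=\frac{4M}{9p}+1+\frac43\big(8\sqrt2-11\big)\frac{1-p}p+o(1).\tag{12}$$

The coefficient of $(1-p)/p$ is about $0.418$. For cyclic policies it is at least $1/2$.

## VI. Conclusions

Taking turns until success is exactly optimal for symmetric updating, however unequal the links are. For other weights, in large lossy networks with finitely many classes, a scheduler improves on every cyclic list of turns by shifting random delay between classes. We determined the optimal constant term when the ideal periods have pairwise irrational ratios or the links are equally reliable.

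In the remaining nonsymmetric cases we have only the bounds (8). We have also not determined whether the index policies of [2] attain (9).

## Appendix A: Stationary Systems

Throughout the appendices, $C$ denotes a positive constant that may depend on the class parameters and on fixed test functions. It does not depend on $M$, on time, or on the parameter $\delta$ below.

A *stationary system* is a stationary sequence $(U_t,I_t)_{t\in\mathbb Z}$ in which $I_t$ is Bernoulli($p_{U_t}$) given $U_t$ and the past.

Given a policy and a fixed $M$, view its trajectory from a uniformly random slot in $\{1,\dots,n\}$, padding nonpositive times arbitrarily. The alphabet is finite, so these laws converge weakly along some subsequence that also realizes the limsup defining $\Delta$. The limit is a stationary system, because the Bernoulli property is a family of linear relations between cylinder probabilities.

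Each $\min(a_i,x)$ is a cylinder function. Hence the AoI of the limit is at most that of the policy, with equality if $\sup_tE[a_i(t)^2]<\infty$ for all $i$.

Consider a stationary system with finite AoI. Every node updates infinitely often in both directions of time. If slot $t$ carries an update from class $k$, let $Z_t$ be the time since the same node's previous update, and put

$$u_t=Z_t-T_k,\qquad v_t=\frac{u_t}{\theta_k\sqrt M}.$$

In other slots, set these three variables to zero.

Let $J_i$ indicate an update by node $i$ in slot $0$. Summing over inter-update intervals (Kac's formula) gives

$$E[J_iZ_0]=1,\qquad E[J_iZ_0^2]=2(\Delta_i-1),\qquad P[a_i(0)\ge x]=E[J_i(Z_0-x)^+].\tag{13}$$

Write $T_i$ for the ideal period of node $i$. By (4), $\sum_iw_iT_i=HM$ and $w_iT_i^2=HMm_i$. Also $\sum_im_iE[J_i]=E[b_0]=1$. Expanding the square gives $\sum_iw_iE[J_iu_0^2]=2(\Delta-1)-HM$, that is,

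$$\Delta=\frac{HM}2+1+\frac H2E[b_0v_0^2].\tag{14}$$

The $\xi_t$ are bounded martingale differences, with conditional variance $\sigma_k^2$ when class $k$ is served. Fix constants $c_k$ and let $\zeta_t=c_k\xi_t$ when class $k$ is served. For a function $f$ of bounded variation with bounded support in $[0,\infty)$, and for $0<\delta<1$, define

$$Y_f(t)=\frac1{\sqrt M}\sum_{j\ge0}f(j/M)\zeta_{t-j},\qquad\rho_k^M(x)=b_{k,\lfloor Mx\rfloor},\qquad A_k=\frac1\delta\int_0^\delta\rho_k^M.$$

**Lemma 2.** *In any stationary system, $E[Y_f(0)^4]\le C$ and*

$$\big|E[b_{k,0}Y_f(0)^2]-E[A_kY_f(0)^2]\big|\le C\sqrt\delta.\tag{15}$$

*Suppose that $\zeta=\xi$, and that $A_k\to\alpha_k$ in probability as $M\to\infty$, for every $k$ and $\delta$. Then*

$$E[b_{k,0}Y_f(0)^2]\to\alpha_k\sigma^2\|f\|^2.\tag{16}$$

*Proof.* The moment bound follows from Azuma's inequality. For $t\ge0$, bounded variation gives $\sum_{j\in\mathbb Z}|f((j+t)/M)-f(j/M)|^2\le Ct$. By orthogonality of the $\zeta_t$,

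$$E[(Y_f(t)-Y_f(0))^2]\le Ct/M.$$

By stationarity, $E[b_{k,0}Y_f(0)^2]=\delta^{-1}\int_0^\delta E[\rho_k^M(x)Y_f(\lfloor Mx\rfloor)^2]\,dx$. The Cauchy–Schwarz inequality now gives (15).

For (16), note that $E[A_k]=E[b_{k,0}]$ is the probability that class $k$ is served. Hence $E[\xi_0^2]\to\sigma^2$ and $E[Y_f(0)^2]\to\sigma^2\|f\|^2$. Since $A_k$ is bounded, the fourth moment bound gives $E[(A_k-\alpha_k)Y_f(0)^2]\to0$. Let $M\to\infty$ and then $\delta\to0$ in (15). ∎

## Appendix B: Proof of Lemma 1 and of (12)

*Duality.* Equip $L^2(0,\infty)^K$ with the inner product $\langle f,g\rangle_\alpha=\sum_k\alpha_k\int f_kg_k$. Let $e=(D_k1)_k$ and $V=\{(D_kz_k)_k:z\in\mathcal Z\}$. The infimum in (10) equals

$$\operatorname{dist}(e,V)^2=\sup_{0\ne\psi\in V^\perp}\frac{\langle e,\psi\rangle_\alpha^2}{\langle\psi,\psi\rangle_\alpha}.$$

Taking adjoints shows that $\psi\in V^\perp$ exactly when $(\psi_k(x)-\psi_k(x+\theta_k))/\theta_k$ is almost everywhere the same function $\lambda(x)$ for all $k$. Each vector $\varphi$ in (6) has this property, and $\langle e,\varphi\rangle_\alpha=\int\lambda$. It remains to show that these vectors are dense in $V^\perp$.

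Take $\psi\in V^\perp$ with its function $\lambda$, and let $\chi(x)=\min\{1,(2-x/N)^+\}$. Applying (6) to $\lambda\chi$ and summing by parts gives

$$\psi_k(x)\chi(x)+\sum_{n\ge1}\psi_k(x+n\theta_k)\big[\chi(x+n\theta_k)-\chi(x+(n-1)\theta_k)\big].$$

The sum has at most $2N/\theta_k+1$ nonzero terms, each of norm at most $(\theta_k/N)\|\psi_k1_{[N,\infty)}\|$. The whole expression therefore tends to $\psi_k$ in $L^2$ as $N\to\infty$. The map (6) is $L^2$-continuous on functions supported in a fixed bounded interval, so $\lambda\chi$ may be approximated from $C_c^\infty(0,\infty)$. This proves density.

*Bounds on $\Theta$.* If $\int\lambda=1$, then $\int_0^{\theta_k}\varphi_k=\theta_k$. Also $\varphi_k(\cdot+\theta_k)=\varphi_k-\theta_k\lambda$. Hence

$$\theta_k\le\int_0^{\theta_k}\varphi_k^2=\|\varphi_k\|^2-\|\varphi_k-\theta_k\lambda\|^2\le2\theta_k\|\varphi_k\|\|\lambda\|-\theta_k^2\|\lambda\|^2.$$

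Solving for $\|\varphi_k\|$, squaring and averaging gives

$$\sum_k\alpha_k\|\varphi_k\|^2\ge\frac1{4\|\lambda\|^2}+\frac{\bar\theta}2+\frac{\hat\theta^2\|\lambda\|^2}4\ge\frac{\bar\theta+\hat\theta}2.$$

For the upper bound, continuity allows the choice $\lambda=1_{[0,L]}/L$. Then $0\le\varphi_k(x)\le\theta_k/L+1-x/L$ on $[0,L]$, and $\varphi_k$ vanishes beyond $L$. Thus $\Theta\le\hat\theta^2/L+\bar\theta+L/3$. Take $L=\sqrt3\,\hat\theta$. ∎

*The example.* Here $\alpha_1=\alpha_2=1/2$, $\theta_2=2\theta_1$ and $H=4\theta_1/3=8/(9p)$. Measure $x$ in units of $\theta_1$. Let $\tau$ be the unit delay, $\iota=1_{[0,1)}$ and $f=(1-\tau)(1+z_2)$.

As $z_2=-z_1$ varies, $f$ ranges over a dense subset of $L^2$, because no nonzero $L^2$ function is periodic. With $r_\pm=(1\pm2^{-1/2})/2$, the objective in (10) is

$$\tfrac12\|2\iota-f\|^2+\tfrac18\|(1+\tau)f\|^2=2-\frac2{r_+}\langle\iota,g\rangle+\|g\|^2,\qquad g=(r_++r_-\tau)f.$$

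The map $f\mapsto g$ is invertible since $r_-<r_+$. Therefore $\theta_1/\Theta=2-r_+^{-2}=16\sqrt2-22$. Substitution in (9) gives (12).

## Appendix C: Proof of the Lower Bounds in Theorem 2

By Appendix A, it suffices to bound $E[b_0v_0^2]$ from below along a sequence of stationary systems. We may assume that this quantity is bounded, so that

$$E[b_0u_0^2]=O(M),\qquad E[b_0|u_0|]=O(\sqrt M).\tag{17}$$

We may also assume that $\sigma>0$.

**Step 1: How the classes share the channel.** The random functions $\rho_k^M$ lie in a bounded ball of $L^\infty(\mathbb R)$, which is compact and metrizable in the weak-* topology. We claim that every subsequential limit in law $(\rho_k)_k$ almost surely satisfies

$$\sum_k\rho_k=1,\qquad\rho_k\text{ has period }\theta_k\text{ and mean }\alpha_k.\tag{18}$$

Let $f\in C_c^1(\mathbb R)$. Up to $O(1/M)$, the integral $\int f\rho_k^M$ equals $M^{-1}\sum_tf(t/M)b_{k,t}$. The first identity in (18) follows because $M^{-1}\sum_tf(t/M)\xi_t\to0$ in $L^2$.

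Sending each update to the same node's previous update is a bijection. Hence

$$\sum_tb_{k,t}f(t/M+\theta_k)=\sum_tb_{k,t}f((t-u_t)/M).$$

For every $u$, we have $\sum_t|f((t-u)/M)-f(t/M)|\le C|u|$. Stationarity and (17) then give

$$E\Big|\frac1M\sum_tb_{k,t}\big[f(t/M+\theta_k)-f(t/M)\big]\Big|\le\frac CME[b_0|u_0|]\to0.$$

Applied to a countable dense family of $f$, this proves periodicity.

By (13), the expected number of class-$k$ nodes with no update in a given window of $\lceil T_k\rceil$ slots is at most $E[b_0|u_0|]=o(M)$. Therefore $\int_0^{\theta_k}\rho_k\ge\nu_km_k=\alpha_k\theta_k$ almost surely. The means of the $\rho_k$ sum to $1=\sum_k\alpha_k$, so each equals $\alpha_k$. This proves (18), and it also shows that $E[b_{k,0}]\to\alpha_k$.

Now suppose the ratios $\theta_k/\theta_l$ are irrational for $k\ne l$. For an integer $n\ne0$, multiply $\sum_l\rho_l=1$ by $e^{2\pi inx/\theta_k}$ and average over a long interval. The right side averages to zero, and so does every term with $l\ne k$. All nonconstant Fourier coefficients of $\rho_k$ therefore vanish. In this case $\rho_k=\alpha_k$, so $A_k\to\alpha_k$ in probability.

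**Step 2: Later updates must absorb each loss.** Fix $\lambda\in C_c^\infty(0,\infty)$ with $\int\lambda=1$, and let $G(x)=\int_x^\infty\lambda$. For $x\ge0$, put $\Phi_k(x)=\sum_{n\ge0}G(x+n\theta_k)$, and extend $\Phi_k$ to a function in $C_c^\infty(\mathbb R)$. For $x\ge0$,

$$\Phi_k(x)-\Phi_k(x+\theta_k)=G(x),\qquad-\theta_k\Phi_k'(x)=\varphi_k(x).$$

Let a node of class $k$ have consecutive updates at $t_0<0\le t_1<t_2<\cdots$. Since $t_{j-1}+T_k=t_j-u_{t_j}$, rearranging a finite sum gives

$$\sum_{j\ge1}G\Big(\frac{t_j}M\Big)=\Phi_k\Big(\frac{t_0+T_k}M\Big)+\sum_{j\ge1}\Big[\Phi_k\Big(\frac{t_j}M\Big)-\Phi_k\Big(\frac{t_j-u_{t_j}}M\Big)\Big].$$

Multiply by $m_k$ and sum over all nodes. The result is

$$\sum_{t\ge0}G(t/M)(1-\xi_t)=\Gamma+\sum_k\sum_{t\ge0}b_{k,t}\big[\Phi_k(t/M)-\Phi_k((t-u_t)/M)\big],$$

where $\Gamma$ is bounded and is determined before slot $0$.

Multiply by $\zeta_0$ and take expectations. The left side gives $-E[\zeta_0\xi_0]$, and $\Gamma$ contributes zero. Shifting the term indexed by $t$ back by $t$ slots, we obtain

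$$E[\zeta_0\xi_0]=\sum_kE\Big[b_{k,0}\sum_{t\ge0}\zeta_{-t}\big\{\Phi_k((t-u_0)/M)-\Phi_k(t/M)\big\}\Big].\tag{19}$$

The interchange of sum and expectation is valid because $\sum_t|\Phi_k((t-u)/M)|\le CM$ for all $u$.

**Step 3: Linearization.** On $\{b_{k,0}>0\}$, the inner sum in (19) equals $v_0Y_{\varphi_k}(0)+r_k(u_0)$, where

$$r_k(h)=\sum_{t\ge0}\zeta_{-t}\Big[\Phi_k\Big(\frac{t-h}M\Big)-\Phi_k\Big(\frac tM\Big)+\frac hM\Phi_k'\Big(\frac tM\Big)\Big].$$

For fixed $h$, at most $CM$ brackets are nonzero, and each is at most $C\min\{|h|/M,h^2/M^2\}$ in absolute value. Thus $|r_k(h)|\le C|h|$ always. By Azuma's inequality,

$$P\big[|r_k(h)|>h^2M^{-5/4}\big]\le2e^{-\sqrt M/C}.$$

Take a union bound over the possible values $h\in\mathbb Z-T_k$ with $|h|\le M^2$. For larger $|h|$, use $|r_k(h)|\le Ch^2/M^2$. By (17),

$$E[b_{k,0}|r_k(u_0)|]\le(M^{-5/4}+CM^{-2})E[b_0u_0^2]+CM^4e^{-\sqrt M/C}=o(1).$$

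The Cauchy–Schwarz inequality applied to (19) now gives

$$\big(E[\zeta_0\xi_0]+o(1)\big)^2\le E[b_0v_0^2]\,\sum_kE[b_{k,0}Y_{\varphi_k}(0)^2].\tag{20}$$

**Step 4: The two lower bounds.** Write $Q=\sum_k\alpha_k\|\varphi_k\|^2$.

If the ratios are irrational, take $\zeta=\xi$. The left side of (20) tends to $\sigma^4$. By Step 1 and (16), the sum on the right tends to $\sigma^2Q$. Hence $\liminf E[b_0v_0^2]\ge\sigma^2/Q$.

For arbitrary ratios, take $c_k=1/\sigma_k$, with $c_k=0$ if $\sigma_k=0$. Then $E[\zeta_0\xi_0]\to\bar\sigma$, and each $\zeta_t$ has conditional variance at most one.

Let $A_k'$ be the average of $\rho_k^M$ over $[-n\theta_k,-n\theta_k+\delta]$. Choose the fixed integer $n$ so large that $A_k'$ is determined before every slot that enters $Y_{\varphi_k}(0)$. Conditioning on that earlier history gives

$$E[A_k'Y_{\varphi_k}(0)^2]\le E[A_k']\cdot\frac1M\sum_{j\ge0}\varphi_k(j/M)^2\to\alpha_k\|\varphi_k\|^2.$$

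By (18), $A_k-A_k'\to0$ in probability. The fourth moment bound and (15), with $\delta\to0$, show that the sum in (20) has limsup at most $Q$. Hence $\liminf E[b_0v_0^2]\ge\bar\sigma^2/Q$.

Taking the infimum of $Q$ over $\lambda$ and using (14) proves both lower bounds. If all $p_k$ are equal, then $\bar\sigma^2=\sigma^2$, so that case of (9) follows from (8). ∎

## Appendix D: Proof of the Upper Bound in Theorem 2

Fix $z\in\mathcal Z$ and run the policy of Section V-A.

**Step 1: The deficits stay small.** Since $\sum_k\alpha_k\tilde\epsilon_k(t)=0$, we have $\sum_kd_k(t)=0$. The numbers $q_k=\alpha_k(1-\tilde\epsilon_k(t))$ are known before slot $t$, sum to one, and satisfy $q_k\ge\alpha_k/2$. With $d=d(t-1)$ and $|\cdot|$ the Euclidean norm,

$$E[\,d\cdot(d(t)-d)\mid\text{past}\,]=\sum_kq_kd_k-\max_kd_k\le-|d|/C.$$

The increments of $d$ are bounded. Hence $|d(t)|$ has uniformly negative drift outside a bounded set. As in [10], expanding the exponential gives constants $\eta,\eta'>0$, independent of $M$, with

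$$E[e^{\eta|d(t)|}]\le(1-\eta')E[e^{\eta|d(t-1)|}]+C.$$

Therefore $E[e^{\eta|d(t)|}]\le C$ for all $t$ and $M$.

Summing the deficit recursion over $x\le t$ slots gives

$$\sum_{s=t-x+1}^tb_{k,s}=\alpha_k\Big[x-\sum_{s=t-x+1}^t\big(\xi_s+\tilde\epsilon_k(s)\big)\Big]-d_k(t)+d_k(t-x).\tag{21}$$

If some node of class $k$ has no update in this window, the round-robin rule makes the left side smaller than $m_k\nu_kM=\alpha_kT_k$. Since $|\tilde\epsilon_k|\le1/2$, Azuma's inequality and the bound on $d$ give

$$P[\text{some node of class }k\text{ has no update in the window}]\le Ce^{-x/C},\qquad x\ge4T_k.\tag{22}$$

By Appendix A, the policy therefore has the same AoI as one of its stationary limits. In that limit, (22) gives $E[v_0^4]\le CM^2$.

**Step 2: The inter-update times.** Put

$$W_k(t)=\sum_{s=1}^t\big[1+z_k((t-s)/M)\big]\xi_s,$$

so that $W_k(t)-W_k(t-1)=\xi_t+\epsilon_k(t)$. Choose an integer $B>4\max_k\theta_k+1$ such that $z$ is supported in $(0,B)$, and let $t\ge3BM$.

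Outside an event of probability $O(M^{-10})$, every node updates in $[t-BM,t)$, and for all $k$ and all $s,s'\in[t-BM,t]$,

$$\tilde\epsilon(s)=\epsilon(s),\qquad|d(s)|\le M^{0.1},\qquad|W_k(s)-W_k(s')|\le M^{0.1}\sqrt{|s-s'|}.\tag{23}$$

This follows from Step 1, Azuma's inequality and a union bound. Indeed, the squared coefficients of the $\xi$'s sum to $O(1/M)$ in $\epsilon_k(s)$, and to $O(|s-s'|)$ in $W_k(s)-W_k(s')$.

On this event, suppose slot $t$ carries an update from class $k$. For $x=Z_t$, the left side of (21) is exactly $\alpha_kT_k$. Hence

$$u_t=W_k(t)-W_k(t-Z_t)+O(M^{0.1}).$$

By (23), $|u_t|=O(M^{0.6})$. By (23) again, replacing $Z_t$ with $\lceil T_k\rceil$ changes the right side by $O(M^{0.4})$. Removing the rounding inside $z_k$ changes it by a further $O(1)$. With $f_k=D_k(1+z_k)$ and $\zeta=\xi$, we obtain

$$v_t=Y_{f_k}(t)+O(M^{-0.1}).\tag{24}$$

**Step 3: The AoI.** For fixed $M$, the assertion that $Z_t\le BM$ and that (24) holds at an update depends on finitely many slots. It therefore also holds with probability $1-O(M^{-10})$ in the stationary limit. The fourth moment bounds control the exceptional event, so

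$$E[b_{k,0}(v_0-Y_{f_k}(0))^2]\to0.$$

In the same way, (21) and (23) with $x=\lfloor\delta M\rfloor$ give $A_k\to\alpha_k$ in probability. By (14) and (16), the policy has

$$\Delta=\frac{HM}2+1+\frac{\sigma^2H}2\sum_k\alpha_k\|D_k(1+z_k)\|^2+o(1).$$

Taking the infimum over $z$ and applying Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

Let node $i$ occur $N_i$ times in the list. We may assume $N_i\ge1$, since otherwise $\Delta=\infty$. Turn lengths are independent and geometric. One pass through the list therefore has a duration with mean $P=\sum_iN_im_i$ and variance $V=\sum_iN_im_i(m_i-1)$.

The $N_i$ inter-update intervals $Z_{i1},\dots,Z_{iN_i}$ of node $i$ partition the cyclic list. Their means sum to $P$ and their variances sum to $V$. Hence

$$\Delta_i=1+\frac{\sum_jE[Z_{ij}^2]}{2P}\ge1+\frac P{2N_i}+\frac V{2P}.$$

Let $\beta_k$ be the sum of $N_im_i/P$ over class $k$. Then $\sum_k\beta_k=1$ and

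$$V/P=\sum_k\beta_k\sigma_k^2\ge\sigma^2-C|\beta-\alpha|.$$

The Cauchy–Schwarz inequality within each class, together with (4), gives

$$\sum_i\frac{w_iP}{N_i}\ge HM\sum_k\frac{\alpha_k^2}{\beta_k}=HM\Big(1+\sum_k\frac{(\alpha_k-\beta_k)^2}{\beta_k}\Big)\ge HM\big(1+|\beta-\alpha|^2\big).$$

Since $HMy^2-Cy\ge-O(1/M)$ uniformly in $y$, we obtain (11).

If $\omega_kp_k$ is constant, SF is optimal by Theorem 1. Otherwise the $\theta_k$ are not all equal, and Lemma 1 gives $\Theta\ge\bar\theta>H$. Subtracting the upper bound in (8) from (11) proves the stated gap. ∎

## References

[1] S. K. Kaul and R. D. Yates, "Status updates over unreliable multiaccess channels," *Proc. IEEE ISIT*, 2017; arXiv:1705.02521.

[2] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, pp. 2637–2650, 2018; arXiv:1801.01803.

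[3] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "On the optimality of the Whittle's index policy for minimizing the age of information," *IEEE Trans. Wireless Commun.*, vol. 20, no. 2, 2021.

[4] Z. Jiang, "Round-robin is provably near-optimal for minimizing age with HARQ over heterogeneous unreliable multiaccess channels," arXiv:2010.10861, 2020.

[5] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Cyclic scheduler design for minimizing age of information in massive scale networks susceptible to packet errors," arXiv:2406.15541, 2024.

[6] A. Srivastava, A. Sinha, and K. Jagannathan, "On minimizing the maximum age-of-information for wireless erasure channels," arXiv:1904.00647, 2019.

[7] N. Jones and E. Modiano, "Minimizing age of information in spatially distributed random access wireless networks," arXiv:2212.03998, 2022.

[8] I.-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," *Proc. IEEE INFOCOM*, 2009.

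[9] D. Guo, K. Nakhleh, I.-H. Hou, S. Kompella, and C. Kam, "A theory of second-order wireless network optimization and its application on AoI," *Proc. IEEE INFOCOM*, 2022, pp. 999–1008.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, no. 3, pp. 502–525, 1982.
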